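# Outrunning dynamic attackers: The exact limits of acceleration under adaptive online data poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained online on user feedback, an attacker can choose each poisoned example after seeing the current parameters. We determine what this ability costs in smooth convex learning from averaged gradients. At condition number $\kappa$ and poisoning rate $\epsilon$, the best learner needs $\Theta(\sqrt{\kappa+\epsilon\kappa^2})$ rounds per constant factor of error reduction, whereas $O(\sqrt\kappa)$ rounds suffice against a static attacker. Without strong convexity, every $\epsilon>0$ degrades the optimal rate from $1/T^2$ to $1/T$. These lower bounds hold for all randomized learners, and the attack uses only correctly labelled examples. For least squares we find the optimal rate exactly, from a conformal map, and give a learner that attains it. We also show that every fixed-coefficient method that is $s$ times faster than gradient descent on clean data can be made to diverge at poisoning rate $O(1/s^2)$. Finally, an explicit certificate shows that damped momentum is optimal up to constants in both speed and accuracy.

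## 1 INTRODUCTION

A system that keeps learning from its users shows them its progress, and a malicious user can adapt to what it sees. Bose, Lessard, Fazel and Dvijotham (2025) modelled such a *dynamic* attacker as the controller of a Markov decision process. They bounded its long-run damage by a certificate and used the bound to tune gradient descent for mean estimation and linear classification.

Two questions behind that work remain. Is a dynamic attacker stronger than a static one against *every* learner? And what is the best trade-off between performance and robustness when the whole algorithm may be redesigned?

We answer both for smooth convex losses and learners that receive the average gradient of each batch. This class includes SGD, momentum, Adam and quasi-Newton updates, with or without regularization or injected noise. Adaptivity turns out to cost time: a small fraction of well-chosen, correctly labelled examples removes most of the benefit of acceleration. Our contributions are the following.

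1. We find the exact optimal convergence rate for least squares under dynamic clean-label poisoning (Theorem 1). It separates dynamic from static attackers for every learner in the class.
2. We prove that a fixed-coefficient method with speed-up $s$ on clean data breaks down at poisoning rate $O(1/s^2)$ (Theorem 2). This holds in dimension two and at every batch size, including the single-sample model of Bose et al.
3. We give a closed-form certificate for momentum on all smooth convex losses, allowing wrong labels and finite batches (Theorem 3). Its speed and its accuracy are optimal up to constants (Corollary 4).
4. We locate the breakdown point of Nesterov momentum $\beta$ to within a factor $\beta^2$ (Theorem 5).

| Best possible | Static attacker | Dynamic attacker |
|---|---|---|
| Rounds per constant factor of error | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt{\kappa+\epsilon\kappa^2})$ |
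| Excess loss after $T$ rounds, convex case | $\Theta(1/T^2)$ | $\Theta(1/T^2+\sqrt\epsilon/T)$ |
| Final excess loss, label error $\zeta$, $\epsilon\ge1/\kappa$ | $\Theta(\epsilon\zeta^2)$ | $\Theta(\epsilon\zeta^2)$ |

*Table 1: Large batches, 1-smooth losses and $\epsilon\le1/2$. The first two rows assume correct labels. Their static entries are classical (Nesterov, 2004).*

### 1.1 Related Work

**Data Poisoning and Certificates.** Wang and Chaudhuri (2018) and Zhang et al. (2020) design online attacks, and Shumailov et al. (2021) attack SGD by reordering genuine data. Certificates are given by Steinhardt et al. (2017), Bose et al. (2025), Sosnin et al. (2026) and Taheri and Zamani (2026). These works analyse particular training procedures and do not bound the speed of an arbitrary one.

**Fragility of Acceleration.** Momentum can diverge on finite sums (Assran and Rabbat, 2020) and can resonate with covariate shift (Banman et al., 2022). Fast methods must accumulate the errors of the inexact oracle of Devolder et al. (2014). Our clean-label perturbation, by contrast, vanishes at the optimum. Lessard et al. (2016) and Cyrus et al. (2018) trade speed for robustness within families of methods. When the *whole* gradient obeys only a sector-type condition, acceleration is impossible (Lessard and Seiler, 2020; Guille-Escuret et al., 2022). That resembles our endpoint $L=\mu$, while $\epsilon=0$ is the classical theory. We determine the range in between. For the unpoisoned minibatch problem, see Woodworth and Srebro (2021).

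**Sources of the Techniques.** Conformal maps give optimal iterations for a *fixed* nonsymmetric linear system (Niethammer and Varga, 1983; Eiermann et al., 1985), and Azizian et al. (2020) use spectral shapes to study games. Our hard instance generalizes the tridiagonal example of Nesterov (2004). It is hidden by a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). The upper bounds use the small-gain and Lyapunov methods of robust control.

## 2 PROBLEM SETUP

**Losses.** Each example $z$ has a convex loss $\ell(\cdot,z)$ on $\mathbb R^d$ with 1-Lipschitz gradient. For a poisoning rate $\epsilon\in(0,1)$, the clean part of the objective is
$$f(\theta)=(1-\epsilon)\,\mathbb E_{z\sim\mathbb P^{\rm data}}\,\ell(\theta,z).$$
Unless stated otherwise, $f$ is $\mu$-strongly convex and $L$-smooth with $0<\mu\le L\le1-\epsilon$. Its minimizer is $\theta^*$ and its minimum is $f^*$. All examples, clean or poisoned, belong to
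$$\mathcal A=\{z:\ \ell(\theta^*,z)-\inf\ell(\cdot,z)\le\zeta^2/2\}.$$
We call $\zeta=0$ the *clean-label* case.

**Example.** In least squares, $z=(x,y)$ and $\ell=\frac12(x^\top\theta-y)^2$. The conditions hold when $\|x\|\le1$ and $|y-x^\top\theta^*|\le\zeta$.

**Poisoned learning algorithm.** Round $t=0,1,\dots$ has three steps.

1. The learner publishes $\theta_t$.
2. The attacker, who knows the problem and the history, picks a distribution $Q_t$ on $\mathcal A$.
3. The learner receives the average gradient $g_t$ at $\theta_t$ of $B$ independent examples from $(1-\epsilon)\mathbb P^{\rm data}+\epsilon Q_t$.

A *static* attacker fixes one $Q$ in advance. The conditional mean of $g_t$ is
$$\nabla f(\theta_t)+p_t,\qquad p_t=\epsilon\,\mathbb E_{z\sim Q_t}\nabla\ell(\theta_t,z),$$
and $B=\infty$ means that $g_t$ equals this mean. A *learner* is any measurable, possibly randomized rule that computes $\theta_t$ from $g_0,\dots,g_{t-1}$. It knows $\mu,L,\epsilon$ and has unlimited memory and computation.

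### 2.1 Adversarial Objective

The attacker wants to keep the error $e_t=\theta_t-\theta^*$, or the excess loss $f(\theta_t)-f^*$, large. Following Bose et al., a *certificate of value* $\bar c$ is a function $\lambda$ of the learner's state such that
$$\mathbb E\,\lambda(\text{next state})+f(\theta)-f^*-\lambda(\text{state})\le\bar c$$
for every state and every move of the attacker. If $\lambda\ge0$, summing over rounds bounds the long-run average excess loss by $\bar c$.

The time scale in our results is
$$N=\frac{\sqrt{(L+\epsilon)(\mu+\epsilon)}}{\mu}.$$
For $L=1-\epsilon$ and $\kappa=1/\mu$, this is $\sqrt{\kappa+\epsilon\kappa^2}$. A static clean-label attacker merely creates another smooth convex objective with minimizer $\theta^*$. Nesterov's method handles it on the time scale $\sqrt{(L+\epsilon)/\mu}$.

### 2.2 Technical Approach: Correct Labels Can Rotate the Gradient

**Lemma.** *Let $\zeta=0$. At error $e$, the attacker can produce exactly those vectors $p$ with*
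$$\|p-\tfrac\epsilon2e\|\le\tfrac\epsilon2\|e\|.\tag{1}$$
*Each of them is produced by a single correctly labelled least-squares example.*

*Proof.* Condition (1) is equivalent to $\|p\|^2\le\epsilon\langle p,e\rangle$. A convex 1-smooth loss minimized at $\theta^*$ satisfies $\|\nabla\ell\|^2\le\langle\nabla\ell,e\rangle$, and the ball (1) is convex. So (1) is necessary. Conversely, take $x=p/\sqrt{\epsilon\langle p,e\rangle}$, or $x=0$ if $p=0$, and $y=x^\top\theta^*$. Then $\|x\|\le1$ and $\epsilon xx^\top e=p$. ∎

In least squares, a static attacker adds a symmetric matrix to the Hessian. By the lemma, a dynamic attacker can imitate a nonsymmetric one. This spreads the effective spectrum over the *stadium*
$$S=\{a\in\mathbb C:\ \operatorname{dist}(a,J)\le\epsilon/2\},\qquad J=[\mu+\epsilon/2,\ L+\epsilon/2].$$
Let $\psi$ be the conformal map from the unit disc onto the exterior of $S$, normalized by
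$$\psi(0)=\infty,\qquad \rho:=\psi^{-1}(0)\in(0,1).$$
By symmetry, $\psi$ has real Laurent coefficients. It extends continuously to the unit circle because $\partial S$ is a Jordan curve.

## 3 LEAST SQUARES

Expand $1/\psi(\rho w)=\sum_{j\ge1}k_jw^j$ around $w=0$ and define the learner
$$\theta_t=\sum_{j=1}^tk_j\,g_{t-j}.\tag{2}$$

**Theorem 1 (Exact optimal rate).** *Let $\zeta=0$ and $B=\infty$, and consider quadratic $f$.*

*(a) For every $T$ and $c\in(0,1)$ there is a dimension $d$ with the following property. For every learner there are a problem with $\|\theta^*\|\le1$ and an attacker such that*
$$\Pr\big(\|\theta_T-\theta^*\|\ge c\rho^T\big)\ge c.$$
*In each round the attacker uses one correctly labelled least-squares example.*

*(b) For every $r>\rho$, learner (2) satisfies $\|e_t\|\le Cr^t\|\theta^*\|$ for all problems, dimensions, attackers and $t$. The constant $C$ depends only on $r,\mu,L,\epsilon$.*

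*(c) The rate satisfies $\dfrac1{4N}\le1-\rho\le\dfrac3N$.*

*Proof.* Appendix B gives the details. For (a), the attacker makes the averaged gradient imitate the Toeplitz matrix of $\psi$. This matrix reveals one new coordinate per round, and the coordinates of its solution decay like $\rho^j$. Part (b) is a small-gain argument, which loses nothing because the clean Hessian is symmetric. Part (c) compares $S$ with two simpler sets. ∎

**Remark.** In the limit $\epsilon=0$, learner (2) is the heavy-ball method. For $L=\mu$ it is gradient descent. The clean distribution in (a) can be a point mass, so (a) also holds for finite batches with exactly $\epsilon B$ poisoned slots.

For methods with preset coefficients, even *stability* under poisoning limits the speed on *clean* data. A learner has *fixed coefficients* if
$$\theta_t=\sum_{j<t}k_{tj}\,g_j+w_t,$$
with deterministic reals $k_{tj}$ and mean-zero injected noise $w_t$. This covers arbitrary preset schedules of step size, momentum, weight decay and iterate averaging.

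**Theorem 2 (Speed forces breakdown).** *Let $L\ge3\mu$, $d=2$ and $1\le B\le\infty$. Suppose a fixed-coefficient learner achieves $\mathbb E\|e_T\|\le\delta\|\theta^*\|$, with $0<\delta\le1$, on every unpoisoned problem with loss $\frac h2\|\theta-\theta^*\|^2$ and $h\in[\mu,L]$. Then some quadratic problem and some clean-label attacker of rate $\epsilon$ force*
$$\mathbb E\|e_T\|\ \ge\ \delta^{-1/4}e^{-10T/N}\,\|\theta^*\|,\qquad\theta^*\ne0.$$

*Proof.* The mean error is given by a polynomial that equals 1 at the origin and is small on $[\mu,L]$. Such a polynomial must be large somewhere on $S$, and the attacker can imitate that point. See Appendix B.4. ∎

**Remark.** A speed-up of $s$ over gradient descent means $\delta=e^{-sT\mu/L}$. Since $N\ge\sqrt{L\epsilon}/\mu$, any rate $\epsilon\ge6400L/s^2$ then inflates the error by $e^{sT\mu/(8L)}$. The order $L/s^2$ is sharp for $1\le s\le\sqrt{L/\mu}$, by Theorem 3 with $\eta=1/(8L)$, $\gamma=1/s$ and $B=\infty$.

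## 4 SMOOTH CONVEX LOSSES

Write Nesterov's method with step size $\eta$ and momentum $\beta=1-\gamma$, where $0<\gamma\le1$, as
$$\theta_t=(1-\gamma)u_t+\gamma v_t,\qquad u_{t+1}=\theta_t-\eta g_t,\qquad v_{t+1}=v_t-\tfrac\eta\gamma g_t,\tag{3}$$
starting from $u_0=v_0=0$.

**Theorem 3 (Certificate).** *Suppose that $\eta L\le\frac14$, $8\eta\epsilon\le\gamma^2$ and $\omega:=4\eta/(\gamma B)\le\frac12$. Then*
$$\lambda(u,v)=\frac\gamma\eta\Big(\|v-\theta^*\|^2+(1+\gamma)\|v-u\|^2\Big)+\frac4\gamma\big(f(u)-f^*\big)$$
*is a certificate for (3) of value $\bar c=(\epsilon+\omega)\zeta^2$.*

*Let $K=\frac{4\gamma}{\eta\mu}+\frac8\gamma$. For $T\ge K$ and every attacker, the average $\bar\theta$ of $\theta_T,\dots,\theta_{2T-1}$ satisfies*
$$\mathbb E f(\bar\theta)-f^*\le(1+1/K)^{-T}\big(f(0)-f^*\big)+2\bar c.$$

*The choice $\eta=\frac18\min\{(L+\epsilon)^{-1},B^2(\mu+\epsilon)\}$ and $\gamma=\sqrt{8\eta(\mu+\epsilon)}$ meets the hypotheses and gives $K\le40\max\{N,1/(\mu B)\}$.*

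*Proof.* A poisoned example can feed energy into the momentum, but it must also pull the iterate toward $\theta^*$, up to a slack of order $\zeta^2$. When $\gamma^2\ge8\eta\epsilon$, this pull and the friction $\gamma$ absorb the added energy. Appendix C.1 gives the calculation. ∎

**Corollary 4 (Optimality among all learners).** *Let $B=\infty$.*

*(a) For $\zeta=0$, the best dimension-free contraction factor per round on smooth strongly convex problems is $1-\Theta(1/N)$.*

*(b) For $\epsilon\ge\mu$, no learner guarantees expected excess loss below $\epsilon\zeta^2/8$, even against a static attacker. The value $\bar c=\epsilon\zeta^2$ is therefore optimal within a factor 8.*

*(c) Drop strong convexity, and let $\zeta=0$, $\epsilon\le L$ and $\|\theta^*\|\le1$. The dimension-free minimax expected excess loss after $T$ rounds is*
$$\Theta\Big(\frac L{T^2}+\frac{\sqrt{\epsilon L}}T\Big).$$

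*Proof.* See Appendix C.2. ∎

The same function $\lambda$ locates the breakdown point of momentum almost exactly.

**Theorem 5 (Breakdown point of momentum).** *Let $\zeta=0$, $B=\infty$, $0<\beta<1$ and $\eta L\le(1+\beta)/2$.*

*(a) If $\eta\epsilon\le(1-\beta)^2$, then (3) converges to $\theta^*$ against every attacker.*

*(b) If $\eta\epsilon\ge(1-\beta)^2/\beta^2$, then for all sufficiently small $\mu$ some attacker makes (3) diverge exponentially on a two-dimensional quadratic.*

*Proof.* See Appendix C.3. ∎

For $\beta=0.99$, the critical value of $\eta\epsilon$ lies between $10^{-4}$ and $1.03\cdot10^{-4}$.

## 5 CONCLUSION AND FUTURE WORK

In smooth convex learning from averaged gradients, a dynamic attacker slows the best learner by a factor of order $\sqrt{1+\epsilon/\mu}$ relative to the accelerated guarantee available against a static one. The resulting design rule is to keep $1-\beta$ of order at least $\sqrt{\eta\epsilon}$.

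Our results leave three questions open. First, the lower bounds do not cover learners that inspect individual examples before averaging, and we do not know how much such inspection can help. Second, the exact rate for non-quadratic losses is known only up to a constant factor in $1-\rho$. Third, Theorem 1(a) needs high dimension, so the optimal rate of arbitrary learners in low dimension remains to be found.

## A Notations

| Notation | Interpretation |
|---|---|
| $\epsilon,\ \zeta,\ B$ | Poisoning rate, label error, batch size |
| $f,\ \mu,\ L$ | Clean objective and its curvature bounds |
| $e_t,\ g_t,\ p_t$ | Error, received gradient, mean poison term |
| $J,\ S$ | Segment and the stadium around it |
| $\psi,\ \rho,\ N$ | Conformal map, optimal rate, time scale |

## B Least Squares

### B.1 Proof of Theorem 1(c)

Let $E\subset\mathbb C$ be compact and connected, with connected complement and more than one point. Let $\Phi_E$ map its exterior conformally onto $\{|z|>1\}$, fixing $\infty$. The Green function is $G_E=\log|\Phi_E|$, extended by zero on $E$. Thus $\rho=e^{-G_S(0)}$. We use three standard facts (Ransford, 1995).

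- *Monotonicity.* If $E\subset E'$, then $G_{E'}\le G_E$.
- *Bernstein's lemma.* A polynomial $P$ of degree at most $T$ satisfies $|P(a)|\le e^{TG_E(a)}\max_E|P|$.
- *Two-constant theorem.* Suppose $|P|\le M_1$ on a part of the boundary of a bounded domain that has harmonic measure $\varpi$ at $a$, and $|P|\le M_2$ on the rest. Then $|P(a)|\le M_1^\varpi M_2^{1-\varpi}$.

**A set inside $S$.** Let $E=\{|a-\mu-\epsilon/2|\le\epsilon/2\}\cup[\mu,L+\epsilon]$. With $b=a-\mu-\epsilon/2$, consider the Joukowski map
$$\chi(a)=b+\epsilon+\frac{\epsilon^2}{4b}=\frac{(a-\mu)^2}{a-\mu-\epsilon/2}.$$
It sends the exterior of $E$ conformally onto the exterior of $[0,\Lambda]$, where $\Lambda=\chi(L+\epsilon)\ge L+\epsilon-\mu$. For this interval,
$$\cosh G_{[0,\Lambda]}(x)=\frac{|x|+|x-\Lambda|}\Lambda\le1+\frac{2|x|}\Lambda.$$
Since $E\subset S$, it follows that
$$G_S(a)\le2\operatorname{arsinh}\sqrt{|\chi(a)|/\Lambda}\qquad(a\notin S).\tag{4}$$
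Put $q=|\chi(0)|/\Lambda$. Then (4) gives $\rho\ge\frac{\sqrt{1+q}-\sqrt q}{\sqrt{1+q}+\sqrt q}$, so $1-\rho\le2(1+1/q)^{-1/2}$. Moreover,
$$1+\frac1q\ge\frac{\mu^2+(L+\epsilon-\mu)(\mu+\epsilon/2)}{\mu^2}\ge\frac{N^2}2.$$
Hence $1-\rho\le3/N$.

**A set containing $S$.** Let $m=(\mu+L+\epsilon)/2$, $A=m-\mu$ and $A'=\sqrt{A\epsilon/2}\le A$. Take the ellipse with centre $m$ and semi-axes $A,A'$. The two end discs of $S$ are its osculating discs at the major vertices, and they lie inside it. By convexity the ellipse contains $S$.

Set $W=\sqrt{m^2-A^2+A'^2}=\sqrt{\mu(L+\epsilon)+A'^2}$. The exterior map of the ellipse gives $\rho\le(A+A')/(m+W)$. We have $A'\le W\le\mu N$ and $m+W\le2m\le2(L+\epsilon)$. Therefore
$$1-\rho\ge\frac{W-A'}{m+W}=\frac{\mu(L+\epsilon)}{(W+A')(m+W)}\ge\frac1{4N}.\qquad∎$$

### B.2 Proof of Theorem 1(a)

**Step 1: a slightly smaller stadium.** With $m$ the midpoint of $J$, let $\psi_\tau=m+(1-\tau)(\psi-m)$. Its zero $\rho_\tau$ in the unit disc is real and tends to $\rho$ as $\tau\downarrow0$. Fix a small $\tau>0$ with $\rho_\tau>0$ and $(1-\tau)\rho_\tau^T\ge c\rho^T$.

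On the unit circle, $\psi_\tau$ is within $(1-\tau)\epsilon/2$ of $J$. Projecting onto $J$ gives
$$\psi_\tau=h+\tfrac\epsilon2+\varphi,\qquad h\in[\mu,L],\qquad|\varphi|\le(1-\tau)\tfrac\epsilon2.$$

Choose $\delta>0$ so small that
$$\frac{\rho_\tau^T-2\delta}{1+\delta}\ge(1-\tau)\rho_\tau^T,\qquad 2\delta x+3\delta\le\frac{\tau\epsilon}2x\quad\text{for all }x\ge(1-\tau)\rho_\tau^T.\tag{5}$$
Then choose $n>T$ with $\rho_\tau^n\le\delta$.

**Step 2: Toeplitz matrices.** For a bounded function $F$ on the circle, let $\mathsf T(F)$ be the $n\times n$ matrix whose $(i,j)$ entry is the Fourier coefficient $\hat F(j-i)$, for $0\le i,j<n$. It is a compression of a multiplication operator, so $\|\mathsf T(F)\|\le\sup|F|$ and $\mu I\preceq\mathsf T(h)\preceq LI$. Each of $\psi_\tau,h,\varphi$ satisfies $F(\bar w)=\overline{F(w)}$, so all three matrices are real.

Let $M=\mathsf T(\psi_\tau)$. Then $\|M\|\le L+\epsilon\le1$. The Laurent series of $\psi_\tau$ starts at $w^{-1}$, so
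$$M_{ij}=0\quad\text{for }i>j+1.\tag{6}$$
Apply the infinite version of $M$ to the unit vector $\sqrt{1-\rho_\tau^2}\,(\rho_\tau^j)_{j\ge0}$. Each entry $i\ge1$ of the result is a multiple of $\psi_\tau(\rho_\tau)=0$. Let $\xi\in\mathbb R^n$ be the truncation of this vector, and let $b_0$ be the first basis vector. The discarded tail has norm $\rho_\tau^n$, so
$$M\xi=\alpha b_0+\sigma\quad\text{for some }\alpha\in\mathbb R\text{ and }\|\sigma\|\le\delta.$$

**Step 3: the instance.** Let $U\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $U_0,\dots,U_{n-1}$. Set
$$\theta^*=U\xi,\qquad H=U\,\mathsf T(h)\,U^\top+\mu(I-UU^\top),\qquad f(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*).$$
This is an admissible problem with $\|\theta^*\|\le1$. For instance, every clean example may have loss $f/(1-\epsilon)$.

Let $\Pi_t$ project $\mathbb R^n$ onto coordinates $0,\dots,t-1$. First run the learner against the *ideal replies*
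$$g_t=U\big(M\Pi_tU^\top\theta_t-\alpha b_0\big)+(\mu+\tfrac\epsilon2)\big(I-U\Pi_tU^\top\big)\theta_t.$$
By (6), $g_t$ depends only on $\theta_t$ and $U_0,\dots,U_t$. By induction, $\theta_t$ depends only on the learner's seed and $U_0,\dots,U_{t-1}$.

Given these, the remaining columns are uniform in the orthogonal complement. So $\nu_t=(I-\Pi_t)U^\top\theta_t$ has conditional second moment at most $\frac n{d-n}\|\theta_t\|^2$. For large $d$, Markov's inequality and a union bound show that with probability at least $c$,
$$\|\nu_t\|\le\delta\|\theta_t\|\le\delta(\|e_t\|+1)\qquad\text{for all }t\le T.\tag{7}$$

**Step 4: the error stays large.** On the event (7), for $t\le T$,
$$\|e_t\|\ge\|(I-\Pi_t)\xi\|-\|\nu_t\|\ge\rho_\tau^T-\delta-\delta(\|e_t\|+1).$$
By (5), $\|e_t\|\ge(1-\tau)\rho_\tau^T\ge c\rho^T$.

**Step 5: the ideal replies are feasible.** Expanding the definitions gives
$$g_t-He_t-\tfrac\epsilon2e_t=U\,\mathsf T(\varphi)\,U^\top e_t-U\big[(M-(\mu+\tfrac\epsilon2)I)\nu_t-\sigma\big].$$
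On the event (7), the right side has norm at most
$$(1-\tau)\tfrac\epsilon2\|e_t\|+2\delta\|e_t\|+3\delta\le\tfrac\epsilon2\|e_t\|,$$
by Step 4 and (5). So $p_t=g_t-He_t$ satisfies (1).

The real attacker uses the lemma to produce the ideal reply whenever it is feasible, and submits $(x,y)=(0,0)$ otherwise. On the event (7), the real and ideal runs coincide. Averaging over $U$ yields one fixed instance with the claimed probability. ∎

### B.3 Proof of Theorem 1(b)

Let $H$ be the Hessian of $f$ and put $H'=H+\frac\epsilon2I$. This matrix is symmetric with spectrum in $J$. By the lemma,
$$g_t=H'e_t+q_t,\qquad\|q_t\|\le\tfrac\epsilon2\|e_t\|.$$
Write $\hat e=\sum_te_tw^t$, and define $\hat g$ and $\hat q$ likewise. As formal power series, (2) says that $\hat e=\hat g/\psi(\rho w)-\theta^*/(1-w)$. Solving for $\hat e$,
$$\hat e=R\hat q-F\theta^*,\qquad R(w)=\big(\psi(\rho w)I-H'\big)^{-1},\qquad F(w)=\frac{\psi(\rho w)}{1-w}R(w).$$
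Both $R$ and $F$ are analytic in $|w|<1/\rho$. Indeed, $\psi$ avoids $S$, the zero of $R$ at $0$ cancels the pole of $\psi$, and $\psi(\rho)=0$ cancels the pole at $w=1$.

It suffices to treat $r\in(\rho,1)$. On the circle $|w|=1/r$, the point $\psi(\rho w)$ stays at distance at least some $\tau>0$ from $S$. Since $H'$ is symmetric, $\|R\|\le1/(\epsilon/2+\tau)$ on this circle. Also $\|F\|\le C_0$ there, with $C_0$ independent of $H$ and $d$.

Let $\|e\|_T^2=\sum_{t\le T}r^{-2t}\|e_t\|^2$. The vectors $e_0,\dots,e_T$ depend only on $q_0,\dots,q_T$, so Parseval's identity gives
$$\|e\|_T\le\frac{\|q\|_T}{\epsilon/2+\tau}+C_0\|\theta^*\|\le\frac{\epsilon/2}{\epsilon/2+\tau}\|e\|_T+C_0\|\theta^*\|.$$
Hence $r^{-T}\|e_T\|\le\|e\|_T\le C_0\big(1+\frac\epsilon{2\tau}\big)\|\theta^*\|$ for every $T$. ∎

### B.4 Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$. Any $a\in S$ can be written as $h+b$ with $h\in[\mu,L]$ and $|b-\epsilon/2|\le\epsilon/2$. Take $f=\frac h2|\theta-\theta^*|^2$. The lemma lets the attacker play $p_t=be_t$. Then $\mathbb Eg_t=a\,\mathbb Ee_t$ at every batch size, and by induction
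$$\mathbb Ee_t=-P_t(a)\theta^*,\qquad P_t(a)=1+a\sum_{j<t}k_{tj}P_j(a).$$
The polynomial $P_T$ has degree at most $T$, and $P_T(0)=1$. The same formula with $a=h$ describes an unpoisoned run, so $|P_T|\le\delta$ on $[\mu,L]$. It remains to bound $\Gamma=\max_S|P_T|$ from below.

If $|a-\mu|=2\mu$ and $a\notin S$, then
$$|a-\mu-\tfrac\epsilon2|\ge\max\{\tfrac\epsilon2,\,2\mu-\tfrac\epsilon2\}\ge\tfrac14(\mu+\epsilon).$$
Since $L\ge3\mu$, we also have $\Lambda\ge\frac23(L+\epsilon)$. Thus $|\chi(a)|/\Lambda\le24/N^2$, and (4) gives $G_S(a)\le10/N$. By Bernstein's lemma, $|P_T|\le\Gamma e^{10T/N}$ on the whole circle $|a-\mu|=2\mu$.

Consider the disc $|a-\mu|<2\mu$ with the slit $[\mu,3\mu]$ removed. The map $\sqrt{(a-\mu)/(2\mu)}$ sends it to the upper half of the unit disc. It sends the slit to the diameter and $0$ to $i/\sqrt2$. So the slit has harmonic measure $\varpi=1-\frac4\pi\arctan2^{-1/2}>\frac15$ at $0$.

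The two-constant theorem gives $1\le\delta^\varpi(\Gamma e^{10T/N})^{1-\varpi}$. Hence $\Gamma\ge\delta^{-1/4}e^{-10T/N}$. Choose $a\in S$ attaining $\Gamma$ and use $\mathbb E\|e_T\|\ge\|\mathbb Ee_T\|$. ∎

## C Smooth Convex Losses

For the one-step calculations, translate so that $\theta^*=0$ and $f^*=0$. We drop the time index, write $\nabla f$ for $\nabla f(\theta)$, and mark the next round by $+$.

### C.1 Proof of Theorem 3

**A pathwise inequality.** Put $\Delta=u^+-u$. From (3),
$$\gamma(v-u)=\Delta+\eta g,\qquad v=\theta+\tfrac\beta\gamma(\Delta+\eta g),\qquad\gamma(v^+-u^+)=\beta\Delta.$$
The three terms of $\lambda/2$ therefore change as follows:
$$\begin{aligned}
\tfrac\gamma{2\eta}\big(\|v^+\|^2-\|v\|^2\big)&=-\langle g,\theta\rangle-\tfrac\beta\gamma\langle g,\Delta\rangle+\tfrac{\eta(1-2\beta)}{2\gamma}\|g\|^2,\\
\tfrac{\gamma(1+\gamma)}{2\eta}\big(\|v^+-u^+\|^2-\|v-u\|^2\big)&=-\tfrac{(1+\gamma)(2-\gamma)}{2\eta}\|\Delta\|^2-\tfrac{1+\gamma}\gamma\langle g,\Delta\rangle-\tfrac{\eta(1+\gamma)}{2\gamma}\|g\|^2,\\
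\tfrac2\gamma\big(f(u^+)-f(u)\big)&\le\tfrac2\gamma\langle\nabla f,\Delta\rangle+\tfrac{L\eta^2}\gamma\|g\|^2.
\end{aligned}$$
The last line uses smoothness between $\theta$ and $u^+$, and convexity between $\theta$ and $u$. Adding the three lines and using $(1+\gamma)(2-\gamma)\ge2$ gives
$$\frac{\lambda^+-\lambda}2\le-\langle g,\theta\rangle-\frac2\gamma\langle g-\nabla f,\Delta\rangle-\frac{\|\Delta\|^2}\eta-\frac\eta\gamma\Big(1-\frac\gamma2-\eta L\Big)\|g\|^2.\tag{8}$$

**Poison and sampling noise.** For every $z\in\mathcal A$, smoothness and convexity give
$$\tfrac12\|\nabla\ell(\theta,z)\|^2\le\ell(\theta,z)-\inf\ell(\cdot,z)\le\langle\nabla\ell(\theta,z),\theta\rangle+\tfrac12\zeta^2.$$
Write $g=\nabla f+p+\nu$, where $\nu$ has conditional mean zero. Averaging the last display over $Q_t$, and over the whole mixture, gives
$$\langle p,\theta\rangle\ge\frac{\|p\|^2}{2\epsilon}-\frac{\epsilon\zeta^2}2,\qquad\mathbb E\|\nu\|^2\le\frac{2\langle\nabla f+p,\theta\rangle+\zeta^2}B.$$
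Since $\mathbb E\langle\nu,\Delta\rangle=-\eta\,\mathbb E\|\nu\|^2$, the noise contributes at most $\omega\langle\nabla f+p,\theta\rangle+\omega\zeta^2/2$ to the mean of (8). For the poison term, $8\eta\epsilon\le\gamma^2$ gives
$$\frac2\gamma\|p\|\,\|\Delta\|\le\frac{\|\Delta\|^2}{2\eta}+\frac{2\eta}{\gamma^2}\|p\|^2\le\frac{\|\Delta\|^2}{2\eta}+\frac{\|p\|^2}{4\epsilon}.$$
Because $1-\omega\ge\frac12$, the term $-(1-\omega)\langle p,\theta\rangle$ absorbs $\|p\|^2/(4\epsilon)$ at a cost of at most $\epsilon\zeta^2/2$. Also $1-\gamma/2-\eta L\ge\frac14$. Altogether,
$$\mathbb E\lambda^+-\lambda\le-\mathbb ED+\bar c,\qquad D=\langle\nabla f,\theta\rangle+\frac{\|\Delta\|^2}\eta+\frac\eta{2\gamma}\|g\|^2.\tag{9}$$
Convexity gives $D\ge f(\theta)$, so $\lambda$ is a certificate of value $\bar c$.

**Convergence.** Smoothness and Young's inequality give $f(u^+)\le f(\theta)+\frac1{2L}\|\nabla f\|^2+L\eta^2\|g\|^2$. Every convex $L$-smooth function minimized at $0$ with value $0$ satisfies $f(\theta)+\frac1{2L}\|\nabla f\|^2\le\langle\nabla f,\theta\rangle$. Hence
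$$f(u^+)\le\langle\nabla f,\theta\rangle+\tfrac\eta4\|g\|^2\le D.\tag{10}$$
Now use $v^+=\theta-\eta g+\frac\beta\gamma\Delta$, $(1+\gamma)\beta^2\le1$ and $\mu\|\theta\|^2\le\langle\nabla f,\theta\rangle$:
$$\lambda^+\le\frac{3\gamma}\eta\|\theta\|^2+\frac4\gamma\langle\nabla f,\theta\rangle+\frac4{\gamma\eta}\|\Delta\|^2+\Big(3\gamma+\frac1\gamma\Big)\eta\|g\|^2\le KD.$$
With (9), this gives $(1+1/K)\,\mathbb E\lambda^+\le\lambda+\bar c$, and so
$$\mathbb E\lambda_t\le(1+1/K)^{-t}\lambda_0+K\bar c.\tag{11}$$
Summing (9) over rounds $T,\dots,2T-1$ and applying Jensen's inequality bounds the expected excess loss of $\bar\theta$ by $\bar c+\mathbb E\lambda_T/T$. By strong convexity, $\lambda_0$ is at most $K$ times the initial excess loss. For $T\ge K$, the stated bound follows from (11).

**Tuning.** The stated parameters satisfy $\eta L\le\frac18$, $8\eta\epsilon\le\gamma^2\le1$ and $\omega^2=2\eta/(B^2(\mu+\epsilon))\le\frac14$. They also give
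$$\frac8\gamma\le\frac\gamma{\eta\mu}=8\max\Big\{N,\frac1{\mu B}\Big\}.$$
Hence $K\le40\max\{N,1/(\mu B)\}$. ∎

### C.2 Proof of Corollary 4

**(a)** Theorem 1(a,c) gives the lower bound. For the upper bound, use (11) with $\bar c=0$ and $K\le40N$. The function $\lambda$ controls $\|v-\theta^*\|^2$ and $\|v-u\|^2$, and hence $\|e\|^2$.

**(b)** Take $d=1$ and $f=\frac\mu2(\theta-a)^2$, with $a=\pm\frac\zeta2\sqrt{\epsilon/\mu}$. The attacker always submits $x=\sqrt{\mu/\epsilon}\le1$ and $y=-xa$. The label error is $2x|a|=\zeta$. The learner receives $g=2\mu\theta$ for either sign of $a$. Averaged over the two signs, its excess loss is at least $\mu a^2/2=\epsilon\zeta^2/8$.

**(c)** For the lower bound, take $\mu=\max\{L/(36T^2),\ \sqrt{\epsilon L}/(6T)\}\le L$. Then $N\ge6T$, so $\rho^T\ge1-3T/N\ge\frac12$. Theorem 1(a) with $c=\frac12$ gives expected excess loss at least $\mu/64$.

For the upper bound, run (3) with $\eta=1/(8L)$ and
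$$\gamma_t=\max\Big\{\frac{24}{t+24},\ \sqrt{\epsilon/L}\Big\}.$$
Inequalities (9) and (10) do not use strong convexity. In the translated coordinates, let
$$V_t=\tfrac12\|v_t\|^2+\tfrac{1+\gamma_t}2\|v_t-u_t\|^2+\tfrac{2\eta}{\gamma_t^2}f(u_t).$$
This equals $\eta\lambda/(2\gamma_t)$ for the parameter $\gamma_t$.

By (9), one step with $\gamma_t$ held fixed lowers $V$ by at least $\eta D_t/(2\gamma_t)$. We have $\gamma_{t+1}\le\gamma_t$ and $\gamma_{t+1}^{-2}-\gamma_t^{-2}\le1/(8\gamma_t)$. By (10), replacing $\gamma_t$ with $\gamma_{t+1}$ then raises $V$ by at most $\eta D_t/(4\gamma_t)$. Therefore
$$\sum_{t<T}\frac\eta{4\gamma_t}f(\theta_t)\le V_0\le1.$$
The average of the $\theta_t$ with weights proportional to $1/\gamma_t$ has excess loss at most $32L/\sum_{t<T}\gamma_t^{-1}$. This is $O(L/T^2+\sqrt{\epsilon L}/T)$. ∎

### C.3 Proof of Theorem 5

**(a)** Here $g=\nabla f+p$, and the last term of (8) is nonpositive. We have $\frac2\gamma\|p\|\|\Delta\|\le\frac1\eta\|\Delta\|^2+\frac\eta{\gamma^2}\|p\|^2$, and the lemma gives $\|p\|^2\le\epsilon\langle p,\theta\rangle$. So
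$$\tfrac12(\lambda^+-\lambda)\le-\langle\nabla f,\theta\rangle-\Big(1-\frac{\eta\epsilon}{\gamma^2}\Big)\langle p,\theta\rangle\le-\mu\|\theta\|^2.$$
Hence $\sum_t\|e_t\|^2<\infty$.

**(b)** Identify $\mathbb R^2$ with $\mathbb C$, and suppose that $g=a\theta$ for a fixed $a\ne0$. Then
$$u_{t+1}=(1-\eta a)\big[(1+\beta)u_t-\beta u_{t-1}\big],\qquad u_{-1}=u_0,$$
and we take $u_0\ne0$ in the translated coordinates. A number $z\notin\{1,\beta\}$ is a characteristic root exactly when
$$\frac1{\eta a}=\frac1\gamma\Big(\frac{\beta^2}{z-\beta}-\frac1{z-1}\Big).$$
As $z\to1$ along the unit circle, the real part of the right side tends to $\beta^2/\gamma^2+1/(2\gamma)$. This exceeds $1/(\eta\epsilon)$. By continuity, some $z$ with $|z|>1$ corresponds to an $a$ with $\operatorname{Re}(1/a)>1/\epsilon$, that is, $|a-\epsilon/2|<\epsilon/2$.

For small $\mu$, the point $a-\mu$ lies in the same disc. With $f=\frac\mu2|\theta|^2$, the lemma lets the attacker play $p=(a-\mu)\theta$, so that $g=a\theta$. Since $u_{-1}=u_0\neq0$, the mode of $z$ could be absent only if the other root were $1$. That would force $a=0$. Hence $|u_t|$ is exponentially unbounded. ∎
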